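# CONSISTENCY IN LATENT ALLOCATION MODELS WITH UNKNOWN CONTEXT WEIGHTS

Claude

*Autonomous unpublished manuscript*

Hierarchical priors for selecting the contexts behind a collection of samples were proposed by Womack, Moreno and Casella. They proved consistency when the samples are infinitely long and the Dirichlet weight of each context is known and equal to the sum of its feature parameters. This article removes all three requirements. With a log-normal hyperprior on the weights and samples of a sufficient fixed length, the posterior is shown to be consistent for every context set and every weight vector if and only if the feature parameter vectors have distinct subset sums. The one side condition is met, for instance, when any two of these vectors differ in at least eight entries. For arbitrary distinct vectors, consistency holds at almost every weight vector. Every fixed choice of weights is shown to fail on an open set.

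*AMS subject classifications:* Primary 62F15; secondary 62E10, 33C65.

*Keywords and phrases:* Latent Dirichlet Allocation, Consistency, Identifiability, Dirichlet Averages.

## 1. Introduction.

In the latent allocation model of Blei et al. (2003), each observation in a sample is one of $V$ features and comes from one of $T$ unobserved contexts. Doyle and Elkan (2009) allowed the feature distribution of a context to change from sample to sample. Context $j$ is then described by a vector $\alpha_j$, the parameter of the Dirichlet law of its feature distribution, and by a weight $a_j$, its parameter in the Dirichlet law of the context proportions.

Womack et al. (n.d.) asked whether the set $d$ of contexts generating a collection can be recovered when the $\alpha_j$ are given. They showed that the usual priors degenerate to the full set, and studied a Hierarchical Uniform Prior (HUP) and a Nonuniform Hierarchical Prior (NUHP). Their Theorems 5 and 6 give consistency for long samples when the weights are known and *balanced*, meaning that $a_j=\sum_k\alpha_{j,k}$. Under balance, the feature proportions of a sample are Dirichlet with parameter
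$$\sigma(d)=\sum_{j\in d}\alpha_j ,$$
and the proof compares two Dirichlet laws. It tacitly requires the sums $\sigma(d)$ to be distinct. They left open the behavior under unbalanced weights, the effect of misspecified weights, and the existence of a consistent prior that does not need the weights.

Later work has treated neighboring problems. Miller and Harrison (2014) proved inconsistency for the number of components in a large class of mixtures. For feature distributions shared by all samples, Nguyen (2015) and Do et al. (2025) obtained posterior contraction rates, and Nguyen and Ho (2026) showed that $2T$ observations per sample identify $T$ contexts and their weights. The last two papers reduce the model to a finitely supported mixing measure, a reduction that is lost when each sample draws its own feature distributions. Nguyen and Gupta (2026) studied the identifiability of finite mixtures of Dirichlet laws, in which each sample uses a single context.

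The three open questions are addressed here. Without balance the feature proportions are in general not Dirichlet. The main finding is that, under a mild separation condition, their law still determines $\sigma(d)$, whatever the weights are. Distinctness of the sums, which is already necessary under balance, is therefore sufficient for all weights at once. No rank condition is used, and $T$ may be arbitrarily larger than $V$.

Section 2 specifies the model and describes three obstructions to consistency. Section 3 proves the identification theorem. Section 4 derives the posterior results, of which Theorem 2 is the principal one. Remaining questions are collected in Section 5, and three technical proofs are given in the Supplemental Materials.

## 2. Likelihood and Prior Specifications for a Collection.

### 2.1. The Sampling Model.

Let $V\ge2$, and let $\alpha$ be a known $T\times V$ matrix with positive entries and distinct rows $\alpha_j$. Write $|\alpha_j|=\sum_k\alpha_{j,k}$ and $x^\lambda=\prod_kx_k^{\lambda_k}$. Given a nonempty $d\subset[T]$ and $a\in(0,\infty)^T$, draw independently
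$$\theta\sim\text{Dirichlet}(a_j:j\in d),\qquad \beta_j\sim\text{Dirichlet}(\alpha_j),\qquad\text{and put}\quad\gamma=\sum_{j\in d}\theta_j\beta_j. \tag{1}$$
The features of a sample are iid from $\gamma$. Let $P_{d,a}$ be the law of $\gamma$ and $P^n_{d,a}$ the law of the first $n$ features. A collection consists of independent samples $w_1,\dots,w_S$ of lengths $n_1,\dots,n_S$. The value $n_i=\infty$ is allowed and amounts to observing $\gamma$.

For a positive vector $\alpha_0$ with sum $c$, the Dirichlet average of Carlson (1977) is
$$R(b,\alpha_0;x)=E\langle x,\beta\rangle^{-b},\qquad\beta\sim\text{Dirichlet}(\alpha_0),\quad x_k>0.$$
It satisfies $R(c,\alpha_0;x)=x^{-\alpha_0}$ and, for $0<b<c$,
$$R(b,\alpha_0;x)=\frac1{B(b,c-b)}\int_0^\infty t^{c-b-1}\prod_k(t+x_k)^{-\alpha_{0,k}}\,dt. \tag{2}$$

Put $A=\sum_{j\in d}a_j$, and let $G\sim\text{Gamma}(A)$ and $G_j\sim\text{Gamma}(a_j)$ be independent of each other and of (1). The beta-gamma algebra gives the following version of the identity of Cifarelli and Regazzini (1990):
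$$G\gamma\overset{d}{=}\sum_{j\in d}G_j\beta_j,\qquad E\langle x,\gamma\rangle^{-A}=\prod_{j\in d}R(a_j,\alpha_j;x). \tag{3}$$
For a given $A$, the Taylor coefficients of this transform at $x=\mathbf 1$ determine the law of $\gamma$.

### 2.2. Priors on the Contexts and Weights.

Every nonempty $d$ receives positive prior probability, and independently $a\sim\Pi$. A point mass $\Pi$ gives the NUHP, and the point mass at $\mathbf 1$ gives the HUP. Womack et al. also condition each sample on using every context in $d$. This conditioning vanishes in the limit $n_i=\infty$ in which their theorems are proved, and it is not imposed here.

Let $(d^*,a^*)$ be the true parameter and let $L(a)=\max_j\max(a_j,1/a_j)$. Two conditions on $\Pi$ are used.

1. $\int L(a)^r\,\Pi(da)<\infty$ for every $r$.
2. For some $C$, $\Pi(\|a-a^*\|\le\epsilon)\ge\epsilon^C$ for all small $\epsilon$.

The point mass at $a^*$ satisfies both. Independent log-normal weights satisfy both at every $a^*$. The first condition keeps a superfluous context from hiding behind a tiny weight. This is the idea of the non-local priors of Johnson and Rossell (2010), applied to mixtures by Fúquene et al. (2019).

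### 2.3. Obstructions to Consistency.

The first obstruction is a coincidence of sums. If $\sigma(d)=\sigma(d')$ and $a$ is balanced, then (3) gives
$$P_{d,a}=\text{Dirichlet}(\sigma(d))=P_{d',a}. \tag{4}$$

The second is that the weights cannot safely be guessed.

**Proposition 1** (Inconsistency with Fixed Weights). *Let $T\ge2$, let all samples have the same finite length $n\ge2$, and let $\Pi$ be a point mass at $a^0$. For $d^*=\{1,2\}$ and all $a^*$ in a nonempty open set, the posterior probability of $d^*$ tends to zero almost surely.*

*Proof.* The first two moments determine a Dirichlet law, so $P^n_{\{1\},a^0}\ne P^n_{\{2\},a^0}$. One of these, say the first, differs from $P^n_{d^*,a^0}$. As $a_2^*\to0$ with $a_1^*$ fixed, $P^n_{d^*,a^*}\to P^n_{\{1\},a^0}$. Hence, on an open set of $a^*$, the true law is strictly closer in Kullback-Leibler divergence to $P^n_{\{1\},a^0}$ than to $P^n_{d^*,a^0}$. By the strong law, the posterior odds of $d^*$ against $\{1\}$ tend to zero. ∎

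The third is that distinct sums do not always suffice, even when the weights are known. Take $V=2$, $a=(1,2,3)$ and $\alpha_j=(j+\frac12,j+\frac12)$. The seven sums are distinct. However,
$$R(j,\alpha_j;x)=\left(\frac{\sqrt{x_1}+\sqrt{x_2}}2\right)^{-2j}$$
(Olver et al., 2010, Section 15.4), so (3) gives $P_{\{1,2\},a}=P_{\{3\},a}$. Identities of this kind go back to Van Assche (1987); see also Homei (2013). The following condition will be shown to exclude them.

**Definition 1** (Separated Contexts). The matrix $\alpha$ is *separated* if every column belongs to a set of seven columns whose deletion leaves the rows distinct.

Each of the following is sufficient.

1. Any two rows differ in at least eight entries.
2. $V\ge8$, and two of the columns each have $T$ distinct entries.
3. $V\ge T+6$, and any two rows differ in at least two entries.

For the third, delete the given column and note that $T$ distinct rows are distinguished by some $T-1$ columns (Bondy, 1972). In particular, almost every matrix with $V\ge8$ is separated, however large $T$ is.

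## 3. Identification from the Sampling Distribution.

Two models cannot be compared through (3) directly, because their exponents $A$ may differ. Instead, a product of Dirichlet averages is extracted from the behavior of $\gamma$ near a vertex of the simplex, by an operation that does not involve $A$. It is then shown that such a product determines the sum of its parameter vectors.

### 3.1. Limits at a Vertex.

Fix a feature $v$, put $K_0=[V]\setminus\{v\}$, and define
$$H_{K_0}(x)=\lim_{r\to\infty}\frac{E\exp(-r\sum_{k\in K_0}x_k\gamma_k)}{E\exp(-r\sum_{k\in K_0}\gamma_k)}. \tag{5}$$
For a nonempty $K\subset K_0$, define $H_K$ by removing the features $l\in K_0\setminus K$ in increasing order, using the rule
$$H_{K'\setminus\{l\}}(x)=\lim_{\epsilon\to0}\frac{H_{K'}(x,\epsilon)}{H_{K'}(\mathbf 1,\epsilon)}, \tag{6}$$
where $\epsilon$ occupies coordinate $l$. These functions depend only on the law of $\gamma$. Write $\alpha_{j,K}$ for the restriction of $\alpha_j$ to $K$.

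**Proposition 2** (Form of the Boundary Limits).

*(a) If the rows of $\alpha$ remain distinct when the columns $K\cup\{v\}$ are deleted, then $H_K$ exists and*
$$H_K(x)=\prod_{j\in d}R(b_j,\alpha_{j,K};x)\quad\text{for some }0<b_j\le|\alpha_{j,K}|.$$

*(b) For any $\alpha$, if $a_j\ge\alpha_{j,k}$ for all $j\in d$, then $Ee^{-r\gamma_k}$ is regularly varying at infinity with index $-\sigma_k(d)$.*

The proof is in the Supplemental Materials.

### 3.2. Products of Dirichlet Averages.

In this subsection $\alpha_0\in(0,\infty)^6$, $c=|\alpha_0|$, and $a$ is a scalar with $0<a<c$. Choose a coordinate $l$ and put $s=c-\alpha_{0,l}$. The function $F(z)={}_2F_1(a,s;c;z)$ solves
$$z(1-z)Y''+[c-(a+s+1)z]Y'-asY=0. \tag{7}$$
Let $\xi$ be Dirichlet with the five parameters $\alpha_{0,k}$, $k\ne l$. For a solution $Y$ on a disc $\Omega\subset\mathbb C\setminus\{0,1\}$, define the holomorphic function
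$$\Phi_Y(\mathbf z)=E\,Y(\langle\xi,\mathbf z\rangle),\qquad\mathbf z\in\Omega^5.$$
Then $\Phi_Y(z\mathbf 1)=Y(z)$. Since $F(z)=E(1-Bz)^{-a}$ for $B\sim\text{Beta}(s,c-s)$,
$$R(a,\alpha_0;x)=\Phi_F(\mathbf z)\quad\text{when }x_l=1\text{ and }x_k=1-z_k\text{ for }k\ne l. \tag{8}$$

Analytic continuation along loops in $\mathbb C\setminus\{0,1\}$ acts on the lines $[Y]$ of the two-dimensional solution space through a group $\mathcal G\subset PGL_2(\mathbb C)$. Call $F$ *exceptional* if the orbit of $[F]$ is finite and no continuation of $F$ has a zero in $\mathbb C\setminus\{0,1\}$. Two lemmas, proved in the Supplemental Materials, supply zeros and show that a zero set identifies its parameters.

**Lemma 1.** *The line $[F]$ is never fixed by $\mathcal G$. If $a<\max_k\alpha_{0,k}$, then $l$ can be chosen so that $F$ is not exceptional.*

**Lemma 2.** *Let $Y$ and $\tilde Y$ be nonzero solutions belonging to $(a,\alpha_0)\ne(\tilde a,\tilde\alpha_0)$, with the same $l$, that vanish at $z_0\notin\{0,1\}$. If $\Phi_Y$ and $\Phi_{\tilde Y}$, each formed with its own parameters, have the same zero set near $z_0\mathbf 1$, then $[Y]$ is fixed by $\mathcal G$.*

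The next proof passes to the Zariski closure of a monodromy orbit. This device is familiar from differential Galois theory; see Roques and Singer (2022) for Galois methods applied to algebraic relations among hypergeometric functions.

**Proposition 3** (Multiplicative Relations). *Let $\alpha_j\in(0,\infty)^6$, $0<a_j\le|\alpha_j|$ and $m_j\in\mathbb Z$, for finitely many $j$. If*
$$\prod_jR(a_j,\alpha_j;x)^{m_j}=1\quad\text{on }(0,\infty)^6, \tag{9}$$
*then $\sum_jm_j\alpha_j=0$.*

*Proof.* After collecting equal factors, assume that the pairs $(a_j,\alpha_j)$ are distinct and that every $m_j\neq0$. If $a_j\ge\alpha_{j,k}$, then (2), or the monomial formula when $a_j=|\alpha_j|$, gives
$$\frac{\log R(a_j,\alpha_j;x)}{\log x_k}\to-\alpha_{j,k}\qquad(x_k\to\infty).$$
It therefore suffices to show that $a_j\ge\max_k\alpha_{j,k}$ for every $j$. Suppose this fails for $j=1$, and use Lemma 1 to choose $l$ so that $F_1$ is not exceptional.

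The factors with $a_j=|\alpha_j|$ form a monomial. From now on $j$ runs over the other factors. By (8) and (9), the functions
$$\prod_{m_j>0}\Phi_{Y_j}^{m_j}\qquad\text{and}\qquad\prod_{k\ne l}(1-z_k)^{\lambda_k}\prod_{m_j<0}\Phi_{Y_j}^{-m_j} \tag{10}$$
are linearly dependent on $\Omega^5$ for suitable $\lambda_k$, when $Y_j=F_j$ and $\Omega=\{|z-\frac12|<\frac12\}$.

Let $\mathcal Z$ be the set of tuples of lines $([Y_j])_j$ for which the functions (10) are dependent. Dependence of $f$ and $g$ is expressed by the equations $f(\mathbf z)g(\mathbf z')=f(\mathbf z')g(\mathbf z)$. These are polynomial and homogeneous in each $Y_j$, so $\mathcal Z$ is an algebraic subset of a product of projective lines. Dependence also persists under continuation along a chain of discs, because the corresponding polydiscs overlap. Thus $\mathcal Z$ is invariant under simultaneous continuation along loops.

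The next step is to find a point $z_0\notin\{0,1\}$ and nonzero local solutions $Y_j$ such that the functions (10) are dependent, $Y_1(z_0)=0$, and $[Y_1]$ is not fixed by $\mathcal G_1$.

If the orbit of $[F_1]$ is finite, some continuation of $F_1$ has a zero. Continue all the $F_j$ to that point. The resulting line $[Y_1]$ is not fixed, by Lemma 1.

If the orbit is infinite, the projection of $\mathcal Z$ to the first factor is an infinite algebraic set, hence the whole projective line. At most two lines are fixed by $\mathcal G_1$. Choose $z_0\in\Omega$ away from the zeros of the solutions spanning them. Let $Y_1$ vanish at $z_0$, and complete $[Y_1]$ to a point of $\mathcal Z$.

Neither function in (10) is identically zero, as restriction to the diagonal shows. They are therefore proportional with a nonzero constant. Zeros of nonzero solutions of (7) outside $\{0,1\}$ are simple. So, in the ring of holomorphic germs at $z_0\mathbf 1$, each $\Phi_{Y_j}$ either is a unit or vanishes with nonzero gradient, in which case it is prime. The prime $\Phi_{Y_1}$ divides one function in (10), and is therefore associated to some $\Phi_{Y_j}$, $j\ne1$, in the other. This contradicts Lemma 2. ∎

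### 3.3. Identification of the Contexts.

Let
$$\mathcal A_+=\{a:a_j\ge\max_k\alpha_{j,k}\text{ for all }j\}.$$
The balanced weights lie in the interior of this set.

**Theorem 1** (Identification of the Sum). *Suppose $P_{d,a}=P_{d',a'}$. If $\alpha$ is separated, or if $a,a'\in\mathcal A_+$, then $\sigma(d)=\sigma(d')$.*

*Proof.* The second case is Proposition 2(b). In the first, fix $k$ and write its set of seven columns as $K\cup\{v\}$, with $k\in K$ and $|K|=6$. The two models have the same $H_K$. By Proposition 2(a), the quotient of its two representations is a relation of the form (9). Proposition 3 gives $\sigma_k(d)=\sigma_k(d')$. ∎

For typical weights, neither separation nor distinct sums are needed. Let $\mathbb F$ be the field generated by the entries of $\alpha$. Call $a$ *generic* if its coordinates are algebraically independent over $\mathbb F$. Because $\mathbb F$ is countable, almost every $a$ is generic.

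**Proposition 4** (Generic Weights). *If $a$ and $a'$ are each generic and $P_{d,a}=P_{d',a'}$, then $d=d'$.*

*Proof.* By (3), for small $\zeta>0$,
$$\frac{\Gamma(\zeta)\Gamma(A-\zeta)}{\Gamma(A)}E\gamma_1^{-\zeta}=\int_0^\infty t^{\zeta-1}\prod_{j\in d}{}_2F_1(a_j,\alpha_{j,1};|\alpha_j|;-t)\,dt. \tag{11}$$
When $b-s\notin\mathbb Z$ and $t>1$, the connection formula (Olver et al., 2010, Section 15.8) reads
$${}_2F_1(b,s;c;-t)=t^{-b}f(1/t)+t^{-s}g(1/t),$$
with $f$ and $g$ holomorphic in the unit disc and
$$f(0)=\frac{\Gamma(c)\Gamma(s-b)}{\Gamma(s)\Gamma(c-b)},\qquad g(0)=\frac{\Gamma(c)\Gamma(b-s)}{\Gamma(b)\Gamma(c-s)}.$$
For generic $a$ these constants are nonzero in every factor of (11).

Put $u_j=a_j-\alpha_{j,1}$ and $e_I=\sigma_1(d)+\sum_{j\in I}u_j$ for $I\subset d$. The $e_I$ are positive and distinct modulo $\mathbb F$. Termwise integration over $t>2$ continues (11) meromorphically to $\operatorname{Re}\zeta>0$. Its poles are simple, lie among the points $e_I,e_I+1,\dots$, and include every $e_I$. Since $e_d=A$, division by $\Gamma(A-\zeta)$ removes exactly the poles with $I=d$. Thus the law of $\gamma$ determines $\{e_I:I\subsetneq d\}$.

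The size of this set gives $|d|=|d'|$. If $|d|=1$, both laws are Dirichlet and $d=d'$. Otherwise, $\sigma_1(d)$ is the only element of the set in $\mathbb F$. After it is subtracted, the $u_j$ are the nonzero elements that are not sums of two nonzero elements. It follows that $A=A'$, and that there is a bijection $j\mapsto j'$ from $d$ to $d'$ with $a'_{j'}-a_j\in\mathbb F$.

Now $G\gamma$ has the same law in both models. Its mean and covariance are
$$\sum_ja_jE\beta_j\qquad\text{and}\qquad\sum_j\left[a_j^2\operatorname{Cov}(\beta_j)+a_jE\beta_j\beta_j^\top\right].$$
By genericity, the resulting equations are polynomial identities in the $a_j$. Comparing leading coefficients shows that $\beta_j$ and $\beta_{j'}$ have the same mean and covariance. Hence $\alpha_j=\alpha_{j'}$ and $j=j'$. ∎

## 4. Posterior Behavior in a Collection of Samples.

The passage to samples of bounded length uses the Hilbert basis theorem, as in Belkin and Sinha (2015).

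**Lemma 3.** *There is a finite $N=N(T,V)$ such that, for all $\alpha,d,d',a,a'$, the equality $P^N_{d,a}=P^N_{d',a'}$ implies $P_{d,a}=P_{d',a'}$.*

*Proof.* Fix $d$ and $d'$. Each moment of $\gamma$ is a rational function of $(\alpha,a)$ with a positive denominator. Equality of a moment in the two models is thus a polynomial equation in $(\alpha,a,a')$. The ideal generated by all these polynomials is generated by those coming from moments of order at most some $N$. These moments are determined by $P^N_{d,a}$, and a law on the simplex is determined by its moments. Take the largest $N$ over the pairs $d,d'$. ∎

### 4.1. Consistency for Every Weight Vector.

**Theorem 2** (Consistency with Unknown Weights). *Let $N\le n_i\le\infty$ for all $i$, and let $\Pi$ satisfy conditions 1 and 2 of Section 2.2. Suppose that $\alpha$ is separated, or that $\Pi(\mathcal A_+)=1$. Then, almost surely under $(d^*,a^*)$,*
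$$\pi\big(\sigma(d)\ne\sigma(d^*)\mid w_1,\dots,w_S\big)=o(S^{-r})\quad\text{for every }r.$$
*If $\Pi$ has compact support in $(0,\infty)^T$, the convergence is exponentially fast.*

*Proof.* Let $p_{d,a}$ be the likelihood of the collection, $p_*=p_{d^*,a^*}$, and $m_d=\int p_{d,a}\,\Pi(da)$.

First, $m_{d^*}$ is bounded below. Let $U_S=\{a:\|a-a^*\|\le S^{-1/2}\}$. The $\chi^2$ divergence between the laws of $\theta$ under $a^*$ and $a$ is smooth near $a^*$ and has its minimum, zero, there. It is therefore at most $C_1/S$ on $U_S$ for large $S$. A sample of any length is generated from $\theta$ by a kernel that does not depend on $a$, so the same bound holds for each sample. Jensen's inequality gives
$$E_*\frac{p_*}{m_{d^*}}\le\frac1{\Pi(U_S)}\sup_{a\in U_S}E_*\frac{p_*}{p_{d^*,a}}\le S^{C/2}e^{C_1}.$$
By Markov's inequality and the Borel-Cantelli lemma, almost surely
$$m_{d^*}/p_*\ge S^{-C/2-2}\quad\text{for all large }S. \tag{12}$$

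Next, fix $d$ with $\sigma(d)\ne\sigma(d^*)$. Let $\mathcal A=(0,\infty)^T$ in the separated case and $\mathcal A=\mathcal A_+$ otherwise. In both cases $a^*\in\mathcal A$. For $t\ge L(a^*)$, put
$$\psi(t)=\min\{\|P^N_{d,a}-P^N_{d^*,a^*}\|_\infty:a\in\mathcal A,\ L(a)\le t\}.$$
Theorem 1, Lemma 3 and compactness give $\psi(t)>0$. The function $1/\psi$ is semialgebraic, and such a function grows at most polynomially (Bochnak et al., 1998, Section 2.6). Hence $\psi(t)\ge t^{-q}$ for some $q>0$ and all large $t$. Put $t_S=(S^{1/4}/2)^{1/q}$, so that eventually $\psi(t_S)\ge2S^{-1/4}$.

Let $\hat P$ be the empirical law of the first $N$ features of the samples, and let
$$B_S=\{\|\hat P-P^N_{d^*,a^*}\|_\infty\le S^{-1/4}\}.$$
By Hoeffding's inequality, $2V^Ne^{-2\sqrt S}$ bounds the true probability of $B_S^c$. It also bounds the probability of $B_S$ under $(d,a)$ whenever $a\in\mathcal A$ and $L(a)\le t_S$. Therefore
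$$E_*\left[1_{B_S}\frac{m_d}{p_*}\right]\le2V^Ne^{-2\sqrt S}+\Pi(L>t_S). \tag{13}$$
By condition 1, this is $O(S^{-r})$ for every $r$. Markov's inequality, the Borel-Cantelli lemma and (12) now give $m_d/m_{d^*}=o(S^{-r})$ for every $r$. There are finitely many $d$, so the first claim follows.

For compact support, replace $t_S$ by a large constant $t$ and $S^{-1/4}$ by $\psi(t)/2$. The right side of (13) is then exponentially small. ∎

**Corollary 1** (Exact Criterion). *Let $\alpha$ be separated, let $n_i\ge N$, and give the weights independent log-normal priors. The posterior of $d$ is consistent at every $(d^*,a^*)$ if and only if the sums $\sigma(d)$ are distinct. When they are not, no procedure is consistent at every $(d^*,a^*)$.*

*Proof.* Combine Theorem 2 with (4). ∎

Taking $\Pi$ to be the point mass at $a^*$ shows that, for separated $\alpha$ with distinct sums, the correctly specified NUHP is exponentially consistent for all weights. The case $\Pi(\mathcal A_+)=1$ requires no separation. With a point mass at the balanced weights and $n_i=\infty$, it gives Theorems 5 and 6 of Womack et al., with the assumption of distinct sums made explicit.

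### 4.2. Consistency for Arbitrary Contexts.

The final result follows Doob's method, in the form used for mixtures by Miller (2022).

**Theorem 3** (Consistency at Almost Every Weight Vector). *Let $V\ge2$, let $\alpha$ be any positive matrix with distinct rows, and let $n_i\ge N$. If $\Pi$ has an everywhere positive density, then for every $d^*$ and Lebesgue almost every $a^*$, $\pi(d^*\mid w_1,\dots,w_S)\to1$ almost surely.*

*Proof.* Choose a $\sigma$-compact set $\mathcal B$ of generic weights with $\Pi(\mathcal B)=1$. By Proposition 4 and Lemma 3, the Borel sets $\{P^N_{d,a}:a\in\mathcal B\}$ are disjoint for different $d$. Under $(d,a)$, the empirical law $\hat P$ converges to $P^N_{d,a}$. So, under the joint law of parameters and data, $d$ is almost surely a measurable function of $w_1,w_2,\dots$. Martingale convergence shows that the posterior probability of the generating set tends to one. Fubini's theorem completes the proof. ∎

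## 5. Conclusion.

For separated contexts, balance is the least favorable case. If the context sets can be told apart at the balanced weights, they can be told apart at all weights, by a single prior and from samples of bounded length. For arbitrary distinct contexts, the same prior can fail only on a null set of weights, whereas each fixed choice of weights fails on an open set.

Several questions remain. The example in Section 2.3 shows that some side condition is needed in Corollary 1, but the number seven in Definition 1 is not claimed to be optimal. Whether $V\ge3$ alone suffices is not settled here. Lemma 3 gives no explicit value of $N$. Finally, as in Womack et al., the matrix $\alpha$ has been taken as known.

## Supplemental Materials.

### Proof of Proposition 2.

*Convolutions.* Let $f$ and $g$ be positive, integrable on bounded intervals, and regularly varying at infinity with indices $e-1$ and $e'-1$. Then
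$$(f*g)(r)\sim\kappa(e,e')\,g(r)\int_0^rf+\kappa(e',e)\,f(r)\int_0^rg, \tag{14}$$
where $\kappa(e,e')>0$ depends only on the indices and equals 1 if $e\le0$.

To see this, split the convolution at $r/2$. By Karamata's theorem, $\int_0^rf$ is regularly varying with index $e_+$. Hence the measures $rf(rt)\,dt/\int_0^rf$ on $[0,\frac12]$ converge weakly, to a unit mass at 0 if $e\le0$ and to $et^{e-1}dt$ otherwise. Also, $g(r(1-t))/g(r)\to(1-t)^{e'-1}$ uniformly on this interval (Bingham et al., 1987, Section 1.5). This gives the first term, and the second is symmetric.

*The first limit.* Let $K'$ be a nonempty proper subset of $[V]$. Put $s_j=|\alpha_{j,K'}|$, $e_j=a_j-s_j$, and
$$g_j(r;x)=\frac{r^{a_j-1}}{\Gamma(a_j)}E\exp\Big(-r\sum_{k\in K'}x_k\beta_{j,k}\Big).$$
For $I\subset d$, let $g_I$ be the convolution in $r$ of the $g_j$ with $j\in I$. The Dirichlet density of $\theta$ gives
$$E\exp\Big(-r\sum_{k\in K'}x_k\gamma_k\Big)=\Gamma(A)\,r^{1-A}g_d(r;x). \tag{15}$$
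Below, $C_j$ and $C_j'$ are positive and do not depend on $x$. Rescaling the density of $(\beta_{j,k})_{k\in K'}$ near the origin gives
$$g_j(r;x)\sim C_jx^{-\alpha_{j,K'}}r^{e_j-1}.$$
If $e_j<0$, the independence of $\sum_{k\in K'}\beta_{j,k}$ and the normalized subvector gives
$$\int_0^\infty g_j(r;x)\,dr=C_j'R(a_j,\alpha_{j,K'};x).$$
Write $R_j=R(\min(a_j,s_j),\alpha_{j,K'};x)$ and $I=\{j\in d:e_j\ge0\}$. Let $H_{K'}$ denote the limit of (15) divided by its value at $x=\mathbf 1$.

Suppose $I\ne\emptyset$. Every convolution of factors from $I$ has infinite integral, so a limiting ratio of integrands passes to the integrals in (14). By induction, $g_I$ is regularly varying with index $\sum_Ie_j-1$, and
$$g_I(r;x)/g_I(r;\mathbf 1)\to\prod_{j\in I}x^{-\alpha_{j,K'}}.$$
With $K'=\{k\}$ and $I=d$, the index and (15) prove part (b).

For a nonempty $I'\subset d\setminus I$, induction in (14) gives
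$$g_{I'}\sim\sum_{j\in I'}g_j\prod_{i\in I'\setminus\{j\}}\int_0^\infty g_i, \tag{16}$$
which is regularly varying with index less than $-1$. If $I$ and $d\setminus I$ are both nonempty, comparing the indices of the two terms in (14) shows that $g_d\sim g_I\int_0^\infty g_{d\setminus I}$. If $I=\emptyset$, only the terms of (16) with largest $e_j$ survive. Consequently
$$H_{K'}=\prod_{j\in d}R_j\qquad\text{or}\qquad H_{K'}=\Big(\prod_{j\in d}R_j\Big)\sum_{j\in J}\pi_j\frac{x^{-\alpha_{j,K'}}}{R_j}. \tag{17}$$
In the second form, $J\subset d$ is nonempty, the $\pi_j$ are positive with sum one, and $s_j-a_j$ has a common value $\Delta>0$ on $J$. Taking $K'=K_0$ evaluates (5).

*Removing a feature.* Let $l\in K'$, $K''=K'\setminus\{l\}$ and $s_j'=s_j-\alpha_{j,l}$. For $0<b\le s_j$, as $\epsilon\to0$,
$$R(b,\alpha_{j,K'};x,\epsilon)\sim C\,\epsilon^{-(b-s_j')_+}\Big(\log\frac1\epsilon\Big)^{1\{b=s_j'\}}R(\min(b,s_j'),\alpha_{j,K''};x),$$
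with $C>0$ independent of $x$. This is immediate for $b=s_j$. Otherwise it follows from (2): use monotone convergence if $b<s_j'$, substitute $t=\epsilon u$ if $b>s_j'$, and use the logarithmic divergence at $t=0$ if $b=s_j'$.

Thus (6) preserves the first form in (17). In the second form, term $j$ of the sum has order $\epsilon^{-\min(\alpha_{j,l},\Delta)}$, divided by $\log(1/\epsilon)$ when $\alpha_{j,l}=\Delta$. All terms are positive, so there is no cancellation.

If some $j\in J$ has $\alpha_{j,l}\ge\Delta$, every dominant term has $a_j\ge s_j'$ and its leading coefficient does not depend on $x$. The first form results. Otherwise the second form persists, with $J$ reduced to the members maximizing $\alpha_{j,l}$ and $\Delta$ reduced by that maximum.

If the second form persists all the way to $K$, the rows remaining in $J$ agree outside $K\cup\{v\}$. By hypothesis $J$ is then a single index $j$. In (17), this replaces $R_j$ by $x^{-\alpha_{j,K}}=R(|\alpha_{j,K}|,\alpha_{j,K};x)$, which proves part (a). ∎

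### Proof of Lemma 1.

The argument uses the classical tools of Schwarz and Klein: local exponents and the list of finite subgroups of $PGL_2(\mathbb C)$.

The group $\mathcal G$ is generated by local monodromies $\tau_0,\tau_1,\tau_\infty$ whose product is the identity. The exponents of (7) at the three points are $\{0,1-c\}$, $\{0,c-a-s\}$ and $\{a,s\}$, and the six numbers sum to one. The element $\tau_0$ fixes $[F]$.

If $\tau_1$ fixed $[F]$, then $(1-z)^{-\rho}F$ would be entire for $\rho=0$ or $\rho=c-a-s$. Having polynomial growth, it would be a polynomial. By Euler's transformation it equals $F$ or ${}_2F_1(c-a,c-s;c;z)$, and all Taylor coefficients of both are positive. So $\tau_1$ moves $[F]$, and hence so does $\tau_\infty$. This proves the first assertion.

Put $b=c-a$, $\omega=c-1$, $u=\min(s,c-s)$ and $\ell=\min(a,b,u)$. Two claims are proved below for exceptional $F$.

(i) $\ell<\omega$.

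(ii) If $u\le c/6$, then $u\ge\omega/5$ and $a\ge\omega$.

They imply the second assertion. Suppose all six choices of $l$ are exceptional and $a<\alpha_{0,k}$. Applied to the smallest entry of $\alpha_0$, claim (ii) shows that $a\ge\omega$ and that every entry is at least $\omega/5$. Then $\alpha_{0,k}>a\ge\omega$ and $b>c-\alpha_{0,k}\ge\omega$. So $\ell\ge\omega$ for the choice $l=k$, contradicting (i).

*Proof of (i).* Let the orbit consist of $[Y_1],\dots,[Y_M]$. The exponent difference at 0 is $\delta_0=|\omega|$. Those at 1 and $\infty$ are, in some order,
$$\delta=|a-u|,\qquad\delta'=|b-u|,\qquad\text{with}\quad\delta+\delta'=c-2\ell.$$
The form $\sum_i(Y_i'/Y_i)\,dz$ is single valued and holomorphic off $\{0,1,\infty\}$. At each of these points it has at most a simple pole, with residue equal to the sum of the leading exponents of the $Y_i$. When the exponents at a point differ, only one line of solutions has the larger one. The residue theorem gives
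$$M(\delta_0+\delta+\delta'-1)=2(\varepsilon_0\delta_0+\varepsilon\delta+\varepsilon'\delta'),$$
where each indicator $\varepsilon_0,\varepsilon,\varepsilon'$ records whether the orbit contains that line.

If $c\le1$, the left side is $-2M\ell<0$, which is impossible. So $c>1$, and $\varepsilon_0=1$ because $F(0)=1$. The identity becomes
$$M(\omega-\ell)=\omega+\varepsilon\delta+\varepsilon'\delta', \tag{18}$$
which proves (i).

*Proof of (ii).* A nonidentity power of a Möbius map has the same fixed points as the map. Since $\tau_1$ and $\tau_\infty$ move $[F]$ within a finite orbit, they have finite orders between 2 and $M$. These orders $q,q'$ are the denominators of $\delta,\delta'$ in lowest terms. In particular, neither $\delta$ nor $\delta'$ is an integer. Note also, from (18) and $\ell\le c/6$, that
$$\varepsilon=\varepsilon'=0\quad\Longrightarrow\quad\ell\ge\omega/2\ \text{ and }\ \omega\le1/2. \tag{19}$$

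If $M=2$, both maps swap the two lines, so (19) applies. Then $u\le1/4$ and $\delta\ge1/2$, which forces $a=u+\delta>\omega$. Thus (ii) holds.

Let $M\ge3$. Then $\mathcal G$ acts faithfully on the orbit and is finite, so it is cyclic, dihedral, $A_4$, $S_4$ or $A_5$. Let $\nu$ be the order of the stabilizer of $[F]$. The numbers $\nu\omega$, $\nu\varepsilon\delta$ and $\nu\varepsilon'\delta'$ are integers.

If $\omega$ were an integer, $\tau_0$ would be trivial. Then $\mathcal G$ would be cyclic and act freely on the orbit, contradicting (19). So $\omega\notin\mathbb Z$ and $\nu\ge2$. The orbit structure of the finite groups leaves $\nu=2$ or
$$(\nu,M)\in\{(3,4),(3,8),(3,20),(4,6),(5,12)\}.$$
By (18), $\nu M\ell$ is a positive integer and $M(\omega-\ell)\le1+2(\omega-\ell)$. Together with $\ell\le c/6$, this gives
$$\ell\ge\frac1{\nu M},\qquad\omega-\ell\le\frac1{M-2},\qquad\omega\le\frac15+\frac6{5(M-2)}. \tag{20}$$
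The possibilities are as follows.

| $(\nu,M)$ | $\omega$ | lower bound for $\ell$ | upper bound for $q,q'$ |
|---|---|---|---|
| $(2,M)$, $3\le M\le6$ | $1/2$ | $1/8$, and $1/4$ if $M=6$ | $M$ |
| $(3,4)$ | $1/3$ | $1/12$ | $3$ |
| $(3,4)$ | $2/3$ | $1/6$ | $3$ |
| $(3,8)$ | $1/3$ | $1/6$ | $4$ |
| $(4,6)$ | $1/4$ | $1/12$ | $4$ |
| $(4,6)$ | $1/2$ | $1/4$ | $4$ |
| $(5,12)$ | $1/5$ | $1/10$ | $5$ |

The lower bounds follow from (20), except that $\ell=1/24$ must be excluded in the fifth row. That value would give $\varepsilon\delta+\varepsilon'\delta'=1$ and $\delta+\delta'=7/6$, making $\delta$ or $\delta'$ an integer. In every row, $u\ge\ell\ge\omega/5$.

It remains to exclude $a<\omega$, which is equivalent to $b>1$. Since $\delta\ne0$, there are two cases.

Suppose $a<u$. Then $u=a+\delta\ge\omega/5+1/q$. If $q\le5$, this gives $u\ge c/5$. Otherwise the first row applies with $M=6$, and $u>\ell\ge1/4=c/6$. Both contradict $u\le c/6$.

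Suppose $u<a$. Then $\ell=u$ and $1/q\le\delta<\omega-\ell$, which leaves only the first and third rows.

In the first row, $q\ge3$ and $q>M-2$. This excludes $A_4$, so $\mathcal G$ is dihedral and its other generator has order $q'=2$. But $\delta'=b-u$ lies in $(\frac34,\frac32)$, which contains no odd multiple of $\frac12$.

In the third row, $\delta=\frac13$ and $\frac16\le u\le\frac5{18}$. Then $\delta'=\frac43-2u$ lies in $[\frac79,1]$, which contains no fraction with reduced denominator 2 or 3. This proves (ii). ∎

### Proof of Lemma 2.

Normalize so that $Y'(z_0)=\tilde Y'(z_0)=1$. With $(s)_n$ the rising factorial, put
$$\mu_k=\frac{\alpha_{0,k}}s,\qquad p_r(y)=\sum_{k\ne l}\mu_ky_k^r,\qquad\eta_n=\frac{s\,Y^{(n)}(z_0)}{(s)_n}.$$
Thus $\eta_0=0$ and $\eta_1=1$. The Dirichlet moment formula gives
$$\Phi_Y(z_0\mathbf 1+y)=\frac1s\sum_{n\ge1}\eta_nh_n(y),\qquad\sum_{n\ge0}h_nt^n=\exp\Big(s\sum_{r\ge1}\frac{p_rt^r}r\Big).$$
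Here $h_n/s$ is $p_n/n$ plus a combination of products of at least two of the $p_r$.

The common zero set is a smooth hypersurface with tangent plane $p_1=0$. Since $\mu$ and $\tilde\mu$ both sum to one, $\mu=\tilde\mu$. On this hypersurface $p_1=O(\|y\|^2)$, and repeated substitution gives
$$-p_1=\sum_{n=2}^5\frac{\eta_n}np_n+C_1p_2^2+C_2p_2p_3+O(\|y\|^6) \tag{21}$$
for some constants $C_1,C_2$. The same holds with tildes.

Subtract the two versions of (21). The homogeneous part of lowest degree in the difference must vanish on the tangent plane. The Jacobian of $(p_1,\dots,p_5)$ is a nonzero multiple of the Vandermonde determinant, which does not vanish identically on that plane. So $p_2,\dots,p_5$ are algebraically independent there, and
$$\eta_n=\tilde\eta_n\quad\text{for }n\le5. \tag{22}$$

Let $D$ be the shift, $(D\eta)_n=\eta_{n+1}$. Differentiating (7) $n$ times at $z_0$ gives
$$n\,(U(D)\eta)_n+(W(D)\eta)_n=0,\qquad n\ge0, \tag{23}$$
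where
$$U(t)=(z_0t+1)((1-z_0)t-1),$$
$$W(t)=z_0(1-z_0)(s+1)t^2+[c-(a+s+1)z_0]t-a.$$
The coefficient of $\eta_{n+2}$ in (23) is $z_0(1-z_0)(s+n+1)\neq0$, so this recurrence determines $\eta$ from $\eta_0,\eta_1$.

Put $Q=W-\tilde W$. By (22) and (23), $(Q(D)\eta)_n=0$ for $n\le3$. If $s=\tilde s$, then $\deg Q\le1$, and the equations for $n=0,1$ give $Q=0$. Then $a=\tilde a$ and $c=\tilde c$, so the parameters coincide, contrary to assumption. Hence $Q$ has degree two.

Let $\eta^0$ solve $Q(D)\eta^0=0$ with initial values $0,1$. It agrees with $\eta$ through $n=5$. Its minimal annihilating polynomial is $Q$, since no first-order recurrence admits these initial values. Let $R_n$ be the left side of (23) evaluated at $\eta^0$. Then
$$Q(D)R=D\,Q'(D)\,U(D)\eta^0. \tag{24}$$
Thus $Q(D)^2R=0$. Since $R_0=\dots=R_3=0$, the sequence $R$ vanishes, and so $\eta=\eta^0$. By (24), $Q(t)$ divides $tQ'(t)U(t)$.

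Suppose $Q$ has distinct roots. Then $Q$ divides $tU$, so $(U(D)\eta)_n=0$ for $n\ge1$. By (23), $W(D)\eta=0$, and $Q$ divides $W$ as well. However,
$$W(0)=-a\ne0,\qquad W\Big(\frac1{1-z_0}\Big)=\frac{c-a}{1-z_0}\ne0,$$
so $W$ and $tU$ share at most one root. This is a contradiction.

Therefore $Q$ has a double root $\rho$, and the divisibility forces $\rho\in\{0,-1/z_0,1/(1-z_0)\}$. Then $\eta_n=n\rho^{n-1}$ for $n\ge1$, and
$$Y(z_0+t)=t(1-\rho t)^{-s-1}.$$
Up to a constant, $Y(z)$ is $z-z_0$ times one of $1$, $z^{-s-1}$ and $(1-z)^{-s-1}$. Continuation along any loop multiplies such a function by a constant, so $[Y]$ is fixed by $\mathcal G$. ∎

## References.

Belkin, M. and Sinha, K. (2015). Polynomial learning of distribution families. *SIAM Journal on Computing*, 44:889–911.

Bingham, N., Goldie, C., and Teugels, J. (1987). *Regular Variation*. Cambridge University Press.

Blei, D., Ng, A., and Jordan, M. (2003). Latent Dirichlet allocation. *Journal of Machine Learning Research*, 3:993–1022.

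Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Bondy, J. (1972). Induced subsets. *Journal of Combinatorial Theory, Series B*, 12:201–202.

Carlson, B. (1977). *Special Functions of Applied Mathematics*. Academic Press.

Cifarelli, D. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *The Annals of Statistics*, 18:429–442.

Do, D., Chakraborty, S., Terhorst, J., and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

Doyle, G. and Elkan, C. (2009). Accounting for burstiness in topic models. In *Proceedings of the 26th International Conference on Machine Learning*, pages 281–288.

Fúquene, J., Steel, M., and Rossell, D. (2019). On choosing mixture components via non-local priors. *Journal of the Royal Statistical Society, Series B*, 81:809–837.

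Homei, H. (2013). Uniform random sample and symmetric beta distribution. arXiv:1309.2779.

Johnson, V. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *Journal of the Royal Statistical Society, Series B*, 72:143–170.

Miller, J. (2022). Consistency of mixture models with a prior on the number of components. arXiv:2205.03384.

Miller, J. and Harrison, M. (2014). Inconsistency of Pitman-Yor process mixtures for the number of components. *Journal of Machine Learning Research*, 15:3333–3370.

Nguyen, H. D. and Gupta, M. (2026). On the identifiability of Dirichlet mixture models. arXiv:2603.21914.

Nguyen, V. and Ho, N. (2026). The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

Nguyen, X. (2015). Posterior contraction of the population polytope in finite admixture models. *Bernoulli*, 21:618–646.

Olver, F., Lozier, D., Boisvert, R., and Clark, C., editors (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

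Roques, J. and Singer, M. (2022). On the algebraic dependence of holonomic functions. *Annales Henri Lebesgue*, 5:141–177.

Van Assche, W. (1987). A random variable uniformly distributed between two independent random variables. *Sankhyā, Series A*, 49:207–211.

Womack, A., Moreno, E., and Casella, G. (n.d.). Consistency in latent allocation models. Manuscript, University of Florida and Universidad de Granada.
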